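\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Pprob}{\mathbb P}
\newcommand{\Ph}{\widehat P}
\newcommand{\Jh}{\widehat J}
\newcommand{\pih}{\widehat\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\ped}{\bar p_{\mathrm{ed}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title[Complete certificates of failure risk]
{The Evidence for Failure Risk:\\ Complete Certificates and Dimension-Free Learning\\ by Resampling with Faults}
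\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study how many records of past shocks are needed to certify, and to learn, a policy that rarely exhausts a resource budget. The shocks are independent across periods and have unknown laws. The dynamics are known but arbitrary. We resample the records period by period and inject worst-case faults at a small rate. This gives a finite-sample upper confidence bound on the failure probability, which can lie far below the reciprocal of the number of records. Our main theorem shows that the method is complete. If any sound test, even one designed for the true laws, certifies a tolerance from $n$ records, then the method certifies it from $O(n^2)$ records. The constant depends only on the horizon and the confidence level, and the exponent two is optimal. When the system has a known worst shock, learning under injected faults competes with every sound learner on every instance, with linear overhead and an arbitrarily small relaxation of the requirement. In general no learner can do so. Dynamic programming on the resampled records nevertheless attains the minimax rate $\sqrt{H\log|A|/n}$ for horizon $H$ and action set $A$, on every state space and without any regularity.
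\end{abstract}
\maketitle

\section{Introduction}

A machine run on a wear allowance, or a vehicle run on one tank of fuel, fails when its cumulative consumption passes a budget. An operator who accepts this event with probability at most $\alpha$ faces a chance constraint \cite{charnes}. Malo, Viitasaari, Suominen, Vilkkumaa and Tahvonen \cite{malo} ask how a good policy can be learned under such a constraint and how the risk of the deployed policy can be assessed. They put a price on failure, add a clipped barrier and validate the result on independent trajectories. They also identify two limits of the validation. Its resolution is bounded by the number of trajectories, and its conclusion holds only for the simulator that produced them.

The two limits form a dilemma. Simulated trajectories are plentiful, but they rest on assumed laws for the shocks. Field records need no such assumption, but counting failures in $n$ records cannot certify a risk below order $1/n$. This is the classical obstacle to validating highly reliable systems \cite{butler}.

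Records contain more than a count of failures. If the shocks of different periods are independent, $n$ records of length $H$ can be recombined into $n^H$ scenarios. None of these scenarios shows the effect of a shock that was never observed. We prove that injecting a few worst-case shocks, which we call \emph{faults}, repairs this omission for every system. We then prove that no other use of the records can do much better, on any instance.

\subsection{The problem}

A policy $\pi$ controls a known system driven by shocks with an unknown product law $P$. Its expected utility is $V_P(\pi)\in[0,1]$ and its failure probability is $p_P(\pi)$. For a tolerance $\alpha\in(0,1)$ and a utility level $v\in[0,1]$, the deployment requirement is
\begin{equation}\tag{$R_{\alpha,v}$}\label{req}
 p_P(\pi)\le\alpha,\qquad V_P(\pi)\ge v .
\end{equation}
We observe $n$ independent shock sequences. \emph{Validation} asks for evidence that a given policy meets the tolerance. \emph{Learning} asks for a policy together with evidence that it meets \eqref{req}. In the worst case both tasks need a number of records of order at least $1/\alpha$. We ask how many they need on each particular instance, and whether one procedure attains that number on all instances at once.

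\subsection{Types of certificate in related formulations}

The binomial test used in \cite{malo} and the scenario approach \cite{calafiore} are valid for every law and need order $1/\alpha$ samples. Smaller samples are known to suffice under additional structure. Examples are parallel systems of binary components \cite{buehler}, constraints that are concave in independent bounded inputs \cite{bertsimas}, and rare constraints with known tail behavior \cite{choi}. For general simulation models, empirical likelihood gives intervals with asymptotic coverage \cite{lamqian}. Huang, Lam and Liu \cite{huang} study when the empirical input law gives a reliable estimate of a rare event. Their results are asymptotic and concern sums of independent variables. Our certificates hold at every sample size and for every measurable failure event.

\subsection{Contributions}

The main result is the completeness theorem in contribution~(1).

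(1)~We give certificates for an arbitrary fixed policy, such as a neural controller with continuous actions (Theorem~\ref{thm:valid}). Let $n_*$ be the least number of records with which some sound test certifies the tolerance under the true law. One certificate, which does not know that law, succeeds with $O(H^2n_*^2\log(H/\zeta))$ records at error probability $\zeta$ (Theorem~\ref{thm:complete}). The bound involves neither the dimension nor, except through $n_*$, the tolerance. No test achieves an exponent below two (Theorem~\ref{thm:square}). When finitely many fault sequences suffice, the overhead is linear, and $n_*$ is determined by the largest fault rate that the policy tolerates (Theorem~\ref{thm:margin}).

(2)~We show that dynamic programming on the resampled records has excess cost of order $\sqrt{H\log|A|/n}$ in every system with a finite action set (Theorem~\ref{thm:dp}). This is already the minimax rate for choosing among the $|A|^H$ open-loop plans. Feedback from an arbitrary state space therefore costs no additional data.

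(3)~We extend completeness to learning for systems with a known worst shock (Theorem~\ref{thm:learn}). Without such a shock the extension is false. There are instances on which a tailored learner needs $45$ records, while a learner that handles all of them needs order $1/\alpha$ (Proposition~\ref{prop:no}).

\subsection{Relation to existing work}

For one period, our two certificates have the form of the upper expectation in Walley's imprecise Dirichlet model \cite{walley} and of Anderson's bound for a mean \cite{anderson}. Our bound on negative moments extends the exchangeability argument of conformal e-prediction \cite{vovk} and is related to the planting proof of the spread lemma \cite{mossel}. The accompanying bound on positive moments is in the spirit of Kim and Vu \cite{kimvu}.

Barber \cite{barber} and Lee and Barber \cite{leebarber} prove limits on distribution-free inference from the fact that $n$ draws cannot distinguish a law from the empirical law of many more than $n^2$ draws. We use this fact to transfer the success of an arbitrary test to a fixed one. Comparison with an instance-dependent test at polynomial overhead appears in closeness testing \cite{acharya}. Our lower bound uses the gap between identity testing and tolerant testing, with the moment matching of \cite{valiant11}. We know of no earlier completeness theorem for certificates of failure risk in this generality.

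Minimax rates with a generative model are known for finite Markov decision processes \cite{azar}, for expected-cost constraints \cite{vaswani} and, with bounded successor sets, for chance constraints \cite{lu}. The bound of Lu and Yi \cite{lu} grows as the inverse square of the risk margin. These are worst-case results for finite state spaces. Bounds for systems driven by exogenous shocks depend on a dimension and on Lipschitz constants \cite{shapiro}, or on an effective number of shock values \cite{wan}. The sparse sampling analysis of Kearns, Mansour and Ng \cite{kearns} shows that polynomially many draws per node of a look-ahead tree suffice on any state space. Theorem~\ref{thm:dp} gives the exact order when all nodes of a period share their draws. Its proof uses the total-variance idea of \cite{azar} in exponential form. Contaminated transitions have been used as a model of misspecification \cite{wangzou}, whereas here they account for sampling error.

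Section~\ref{sec:model} gives the model. Sections~\ref{sec:cert} and~\ref{sec:learn} treat validation and learning, and Sect.~\ref{sec:scope} discusses their use. Appendices~\ref{app:cert} and~\ref{app:learn} contain the proofs.

\section{Records and the fault mechanism}\label{sec:model}

\subsection{Model and data}

In period $t=1,\dots,H$ the controller chooses an action $a_t\in A$, and then a shock $\xi_t\in\Xi_t$ occurs. The spaces are standard Borel, and $\Xi=\Xi_1\times\dots\times\Xi_H$. The shock sequence has the unknown law $P=P_1\otimes\dots\otimes P_H$. Known Borel maps update the physical state and the reserves.

We use only that the total utility $U(h_H)\in[0,1]$ and the failure indicator $\chi(h_H)\in\{0,1\}$ are known Borel functions of the history, where $h_t=(a_1,\xi_1,\dots,a_t,\xi_t)$. This covers discounting, stopping at failure and any number of resources. Conversely, every Borel event is the exhaustion of some budget once the state stores the history. Policies may depend on the history and may randomize.

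A \emph{record} is a draw from $P$. The data are $n$ independent records, which we view as an array of $nH$ independent \emph{entries}. Let $\Ph_t$ be the empirical law of the entries of period $t$. The \emph{resampling law} is $\Ph=\Ph_1\otimes\dots\otimes\Ph_H$.

We write $Qf=\int f\,dQ$ and $\tv(Q,Q')=\sup_E|Q(E)-Q'(E)|$. Throughout, $\zeta\in(0,1/4]$ is an error probability, $L=\log(1/\zeta)>1$, and $\eps\in(0,1]$ is an accuracy. A supremum of a Borel function over one coordinate is universally measurable \cite[Chapter~7]{bertsekas}, and we use completed measures where necessary.

\subsection{Resampling with faults}

For a product law $Q$, a \emph{fault rate} $\lambda\in[0,1]$ and a \emph{fault sequence} $w\in\Xi$, put
\[
 Q^{\lambda,w}=\bigotimes_{t=1}^H\bigl((1-\lambda)Q_t+\lambda\delta_{w_t}\bigr).
\]
Each shock is thus replaced by $w_t$ with probability $\lambda$. The \emph{stress value} of a bounded Borel function $f\ge0$ on $\Xi$ is
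\[
 S_\lambda(Q)=S_\lambda(Q;f)=\sup_{w\in\Xi}Q^{\lambda,w}f .
\]
The fault sequence is chosen in advance and does not react to the trajectory. For every product law $Q'$,
\begin{equation}\label{eq:dom}
 Q'_t\ge(1-\lambda)Q_t\ \text{ for all }t
 \quad\Longrightarrow\quad Q'f\le S_\lambda(Q).
\end{equation}
Indeed, $Q'_t=(1-\lambda)Q_t+\lambda\nu_t$ for probability laws $\nu_t$, and $Q'f$ is the average of $Q^{\lambda,w}f$ over $w\sim\bigotimes_t\nu_t$. In particular, $S_\lambda(Q)$ is nondecreasing in $\lambda$. It is also Lipschitz in $\lambda$, with constant $H\sup f$.

\section{Risk certificates and their completeness}\label{sec:cert}

Fix a policy independently of the records. Its \emph{failure function} $f(\xi)\in[0,1]$ is its probability of failure given the shock sequence $\xi$. The function is known, and the risk of the policy is $Pf$.

\subsection{Two certificates}

The first certificate adds $k\ge1$ faults to the entries of each period,
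\begin{equation}\label{eq:cert}
 \bar p_k=\zeta^{-1/k}\,e^{H(k-1)/(2n)}\,S_{k/(n+k)}(\Ph).
\end{equation}
The second replaces entries by faults and has no prefactor. With $j=\bigl\lceil\sqrt{n\log(H/\zeta)/2}\,\bigr\rceil$, let $\ped$ be the supremum of $\Ph'f$ over the resampling laws $\Ph'$ of all arrays that differ from the data in at most $j$ entries per period.

\begin{theorem}[Validity]\label{thm:valid}
For every failure function, every product law $P$ and all integers $n,k\ge1$,
\[
 \Pprob(Pf\le\bar p_k)\ge1-\zeta,\qquad \Pprob(Pf\le\ped)\ge1-\zeta .
\]
\end{theorem}

\begin{example}[A policy that survives three faults]
Let $H=20$, $n=10^4$, $\zeta=0.01$ and $k=5$. Suppose that the policy survives every recombination of the records in which at most three shocks are replaced arbitrarily. The stress value is then at most $\binom{20}{4}(5\cdot10^{-4})^4$, and $\bar p_5<8\cdot10^{-10}$. The binomial bound from the same records is $4.6\cdot10^{-4}$. It would need more than $5\cdot10^9$ records to reach $8\cdot10^{-10}$.
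\end{example}

\begin{remark}[The clipped barrier as a certificate]
Suppose that the consumption of $K$ resources in period $t$ is a function of $(a_t,\xi_t)$ with values in $[0,1]^K$, and that the actions are fixed in advance. Each fault adds at most one unit to each consumption. Hence $S_\lambda(\Ph)$ is at most the mean under $\Ph$ of
\[
 B(z)=\Pprob\bigl(\mathrm{Bin}(H,\lambda)>\min\nolimits_iz_i\bigr)
\]
at the final reserve $z$. This is a barrier that rises toward the boundary and is clipped at one. In the bounds of \cite{malo} the interior loss of a barrier is a cost. Here it is the term that turns a resampled failure probability into a valid certificate.
\end{remark}

\subsection{Comparison with every sound test}

\begin{definition}[Sound tests]
A \emph{test} maps a fixed number of records to a probability of acceptance. It is \emph{sound at tolerance $\alpha$} if it accepts with probability at most $1/4$ under every product law $Q$ with $Qf>\alpha$. Let $n_*=n_*(P,\alpha)\ge1$ be the least number of records for which some sound test accepts with probability at least $3/4$ under $P$, with $n_*=\infty$ if there is none.
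\end{definition}

The test that attains $n_*$ may be designed with full knowledge of $P$ and may be useless under every other law. Thus $n_*$ bounds from below the data needed by every valid method on this instance.

\begin{theorem}[Completeness]\label{thm:complete}
Let $f$, $P$ and $\alpha$ be arbitrary, with $n_*<\infty$.
\begin{enumerate}
\item[(i)] If $n\ge128\,H^2n_*^2\log(H/\zeta)$, then $\Pprob(\ped\le\alpha)\ge1-\zeta$.
\item[(ii)] If $k=\lceil2L/\eps\rceil$ and $n\ge8HL(n_*+1/\eps)^2$, then $\Pprob(\bar p_k\le e^\eps\alpha)\ge1-\zeta$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:valid}, accepting when $\ped\le\alpha$ is itself a sound test. Part~(i) says that it accepts whenever any sound test does, at the same tolerance, once the sample size is squared. The reason is that a test with $n_*$ records can tell neither $P$ from $\Ph$ nor $\Ph$ from a version with rare faults. If it is sound and accepts $P$, all such versions must meet the tolerance.

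The square is the true cost of not knowing the instance.

\begin{theorem}[The exponent two is optimal]\label{thm:square}
For every $\eta\in(0,1)$ there are a constant $C_\eta$ and arbitrarily large integers $n_0$ with the following property. There are a failure function, a tolerance $\alpha$ and a family $\mathcal P$ of product laws such that
\[
 \max\{H,\log(1/\alpha)\}\le C_\eta\log n_0,\qquad
 n_*(P,\alpha)\le n_0\quad\text{for all }P\in\mathcal P .
\]
Every test that is sound at tolerance $n_0\alpha$, and that accepts with probability at least $3/4$ under every $P\in\mathcal P$, uses more than $n_0^{2-\eta}$ records.
\end{theorem}

The exponent therefore cannot be lowered by allowing polynomial factors in $H$ and $\log(1/\alpha)$, or by relaxing the tolerance by any constant factor.

\subsection{The fault margin}

For $Pf\le\alpha$, the \emph{fault margin} is
\[
 \lambda_*=\lambda_*(P,\alpha)=\max\{\lambda\in[0,1]:S_\lambda(P)\le\alpha\}.
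\]
A set $W\subset\Xi$ is \emph{dominating} if $S_\lambda(Q)=\max_{w\in W}Q^{\lambda,w}f$ for all product laws $Q$ and all $\lambda$. If $\Xi$ is finite, it is dominating. A single sequence $w$ is dominating if replacing any $\xi_t$ by $w_t$ never lowers $f$.

\begin{theorem}[Records and faults]\label{thm:margin}
Let $Pf\le\alpha$. Then $n_*\ge1/(4H\lambda_*)$. If $W$ is a finite dominating set, $k=\lceil2L/\eps\rceil$ and
\[
 n\ge\max\Bigl\{\frac{2HL}{\eps^2},\ \frac{5(L+\log|W|)}{\eps\lambda_*}\Bigr\},
\]
then $\Pprob(\bar p_k\le e^{2\eps}\alpha)\ge1-\zeta$.
\end{theorem}

Since $1/\lambda_*\le4Hn_*$, the overhead is now linear. The theorem also determines the possible rates for small tolerances.

\begin{corollary}[Exact exponent]\label{cor:exp}
Let $W$ be a finite dominating set, $Pf=0$ and $f\not\equiv0$. Let $d$ be the least number of periods in which the shocks must be fixed at the values of some $w\in W$ to make the risk positive. Then $n_*(P,\alpha)=\Theta(\alpha^{-1/d})$ as $\alpha\downarrow0$, with constants that depend on the instance.
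\end{corollary}

\begin{example}[The wear allowance]
In \cite[Example~1]{malo}, consumption is proportional to the operating rate times an unbounded wear shock. If a policy operates in the first period, one sufficiently large shock exhausts the allowance. Hence $S_\lambda(P)\ge\lambda$ and $n_*\ge1/(4H\alpha)$. No sound test improves on the order $1/\alpha$ of the binomial test in that model. A known bound on the wear per period removes this obstruction.
\end{example}

\section{Learning at a price of failure risk}\label{sec:learn}

From now on $A$ is finite. For a bounded Borel cost $c(h_H)\ge0$, let $C_Q(\pi)$ be the expected cost of $\pi$ under the product law $Q$. Dynamic programming under $Q$ computes
\begin{equation}\label{eq:dp}
 J_H=c,\qquad J_{t-1}(h)=\min_{a\in A}\int J_t(h,a,x)\,Q_t(dx).
\end{equation}
The \emph{greedy policy} takes the first minimizer in a fixed order of $A$, and its cost is $J_0=\min_\pi C_Q(\pi)$. When $Q$ is built from the records, we write $\Jh_t$ and $\pih$. The recursion defines $\pih$ at every history, including those with shocks that were never recorded. If the cost is a sum of functions of the action and the budget-augmented state, $\pih$ depends only on the period and that state.

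\subsection{Training on the resampled records}

\begin{theorem}[Dimension-free learning]\label{thm:dp}
Let $0\le c\le M$, let $n$ be even, and apply \eqref{eq:dp} with $Q=\Ph$. For each $\theta\in(0,1/2]$, each of the inequalities
\begin{equation}\label{eq:dpbound}
 (1-\theta)\,C_P(\pih)-\frac{8M(H\log|A|+L)}{\theta n}\ \le\ \Jh_0\ \le\ (1+\theta)\min_\pi C_P(\pi)+\frac{8ML}{\theta n}
\end{equation}
holds with probability at least $1-\zeta$. In particular, with probability at least $1-2\zeta$,
\begin{equation}\label{eq:additive}
 C_P(\pih)-\min_\pi C_P(\pi)\le10M\sqrt{\frac{H\log|A|+2L}{n}} .
\end{equation}
\end{theorem}

The order $\sqrt{H\log|A|/n}$ is minimax optimal. If only the last shock is random, the task is to choose among $|A|^H$ arbitrary loss functions. This includes classification with a class of Vapnik--Chervonenkis dimension $\lfloor H\log_2|A|\rfloor$, for which that order is a lower bound \cite[Chapter~14]{devroye}.

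A finite Markov decision process with a generative model is the special case in which $\xi_t$ lists one outcome for every state--action pair. Even then the bound contains no logarithm of the number of states. For the finite-horizon clipped return of \cite{malo}, Eq.~\eqref{eq:additive} bounds the optimization error that their comparisons take as given.

\subsection{Training with faults}

A \emph{learner} either returns a policy or abstains. It is \emph{sound for \eqref{req} with error $\zeta$} if, under every product law, the probability that it returns a policy violating \eqref{req} under that law is at most $\zeta$. Let $N_*\ge1$ be the least number of records for which some learner that is sound with error $1/4$ returns a policy with probability at least $3/4$ under $P$. This learner may be designed for $P$, and it may have an optimal policy built in.

\begin{assumption}[A worst shock]\label{ass}
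There is a known $w\in\Xi$ such that, in every history and every period $t$, replacing $\xi_t$ by $w_t$ does not lower $\chi$. The actions and the other shocks are held fixed.
\end{assumption}

The assumption holds when consumption depends on the action and the shock and is largest at $w_t$. It also holds when the state and the consumption are monotone in ordered shocks with greatest elements. Nothing is assumed about the utility. Let $\Lambda_*$ be the supremum of the $\lambda\in[0,1]$ such that, for every $\lambda'\le\lambda$, some policy meets \eqref{req} under $P^{\lambda',w}$. We put $\Lambda_*=0$ if there is no such $\lambda$.

Our learners apply \eqref{eq:dp} to the priced cost
\begin{equation}\label{eq:priced}
 c=2-U+m\chi
\end{equation}
for a grid of prices $m$, and they mix the resulting policies. The first learner trains under $\Ph$. The second trains under $\Ph^{\lambda,w}$ with $\lambda$ proportional to $1/n$.

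\begin{theorem}[Learning with a certificate]\label{thm:learn}
Put $\ell=H\log|A|+\log(2/(\alpha\eps\zeta))$. There is an absolute constant $C$ with the following properties. Both learners below are sound for $(R_{(1+\eps)\alpha,\,v-\eps})$ with error $\zeta$, at every sample size.
\begin{enumerate}
\item[(i)] If some policy meets \eqref{req} under $P$, the first learner returns a policy with probability at least $1-\zeta$ once $n\ge C\ell/(\alpha\eps^2)$.
\item[(ii)] Under Assumption~\ref{ass}, the second learner returns a policy with probability at least $1-\zeta$ once
\[
 n\ge\frac{C\ell}{\eps}\Bigl(\frac1{\Lambda_*}+\frac H\eps\Bigr).
\]
Moreover $N_*\ge1/(4H\Lambda_*)$, so $n\ge4CH\ell\,(N_*+1/\eps)/\eps$ suffices.
\end{enumerate}
\end{theorem}

By~(ii), a learner that knows nothing about $P$ needs no more data than one that was given the solution and only has to verify it, up to the relaxation and to factors polynomial in $H$, $1/\eps$ and $\ell$. Neither the state space nor the number of resources enters. The next result shows that Assumption~\ref{ass} cannot be dropped. It also shows that the factor $1/\alpha$ in~(i) remains necessary when $N_*$ is bounded.

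\begin{proposition}[No complete learner in general]\label{prop:no}
For every $H\ge4$ there are a system with two actions and a family of laws, each with $N_*\le45$ for $\alpha=2^{-H-1}$ and $v=0$, such that the following holds. A learner that is sound for $(R_{3\alpha/2,\,0})$ with error $1/4$, and that returns a policy with probability at least $3/4$ under every law of the family, uses more than $1/(8\alpha)$ records.
\end{proposition}

\section{Choice of method, scope and conclusion}\label{sec:scope}

\subsection{Which certificate to prefer}

When one fault sequence is dominating, $\bar p_k$ requires the failure probability of a single simulator, the one driven by resampled entries and injected faults. That probability can be bounded by the binomial test of \cite{malo} on simulated trajectories, and the two error probabilities add. The rare event then costs computation instead of field data. The certificate $\ped$ is appropriate when the tolerance cannot be relaxed at all. When a single shock is likely to cause failure, Theorem~\ref{thm:margin} shows that counting failures is already of the right order in $\alpha$.

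\subsection{Scope of the guarantees}

The system map must be known, and the shocks must be observed and independent across periods. Completeness is relative to procedures that are sound for all product laws. A procedure that assumes a parametric family can use less data when that assumption is correct. The results concern data and not computation. Maximizing over fault sequences and solving \eqref{eq:dp} can both be expensive, and a search that misses the worst fault sequence does not yield a certificate. Section~\ref{sec:learn} concerns exact dynamic programming with finitely many actions. A policy trained by any other method can be assessed by Sect.~\ref{sec:cert} on fresh records. We do not claim that the powers of $H$ in Theorems~\ref{thm:complete}, \ref{thm:margin} and~\ref{thm:learn}(ii) are optimal.

\subsection{Conclusion}

Up to squaring the sample size, records can certify a small failure risk exactly when the policy keeps that risk on the resampled records under rare faults. The squaring is unavoidable in general. For systems with a worst shock the same principle governs learning, with linear overhead and on arbitrary state spaces. Dependent shocks and unknown dynamics remain open.

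\appendix
\numberwithin{equation}{section}

\section{Proofs of the results on certificates}\label{app:cert}

\subsection{Two moment bounds}

Fresh records act as faults of the resampling law, and repeated entries act as faults of the true law. The following lemma states both facts.

\begin{lemma}\label{lem:mom}
Let $f\ge0$ be bounded and Borel, and let $k\ge1$ be an integer. With $0/0=0$,
\begin{equation}\label{eq:neg}
 \E\Bigl[\Bigl(\frac{Pf}{S_{k/(n+k)}(\Ph)}\Bigr)^k\Bigr]\le\exp\Bigl(\frac{Hk(k-1)}{2n}\Bigr).
\end{equation}
For every fixed $w\in\Xi$ and every $\lambda\ge0$ with $\lambda+k/n\le1$,
\begin{equation}\label{eq:pos}
 \E\bigl[(\Ph^{\lambda,w}f)^k\bigr]\le S_{\lambda+k/n}(P)^k .
\end{equation}
\end{lemma}

\begin{proof}
Draw $k$ further independent records $\xi^{n+1},\dots,\xi^{n+k}$, and let $\widetilde P$ be the resampling law of all $n+k$ records. By \eqref{eq:dom}, $\widetilde Pf\le S_{k/(n+k)}(\Ph)$. The left side of \eqref{eq:neg} therefore equals
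\[
 \E\,\frac{\prod_{i=1}^kf(\xi^{n+i})}{S_{k/(n+k)}(\Ph)^k}
 \ \le\ \E\,\frac{\prod_{i=1}^kf(\xi^{n+i})}{(\widetilde Pf)^k}.
\]
Permuting the $n+k$ entries separately in each period preserves both the law of the array and $\widetilde P$. We may thus replace the last numerator by its average over these permutations. This is an average over all choices, in each period, of an ordered $k$-tuple of distinct indices. There are $[\prod_{i=0}^{k-1}(n+k-i)]^H$ such choices. Since $f\ge0$, their sum is at most the sum over all tuples, which is $(n+k)^{kH}(\widetilde Pf)^k$. The expectation is therefore at most
\[
 \prod_{i=0}^{k-1}\Bigl(1+\frac{i}{n+k-i}\Bigr)^H\le\exp\Bigl(\frac{Hk(k-1)}{2n}\Bigr).
\]

For \eqref{eq:pos}, draw $k$ conditionally independent sequences $x^1,\dots,x^k$ from $\Ph^{\lambda,w}$, by choosing in each period either the fault or a uniform index. The left side is $\E\prod_if(x^i)$. Condition on the choices and the values that make up $x^1,\dots,x^{i-1}$. At most $i-1$ entries per period have been revealed, and the others are still independent with their original laws. Hence $x^i$ has a conditional product law whose $t$th factor is at least $(1-\lambda)(1-k/n)P_t\ge(1-\lambda-k/n)P_t$. By \eqref{eq:dom}, the conditional mean of $f(x^i)$ is at most $S_{\lambda+k/n}(P)$. Apply this for $i=k,\dots,1$.
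\end{proof}

\subsection{Validity}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The claim for $\bar p_k$ is Markov's inequality applied to \eqref{eq:neg}.

If $j\ge n$, then $\ped=\sup f\ge Pf$. Otherwise we edit the periods in order. Suppose that the periods before $t$ have been edited, using only their own entries and auxiliary randomness, and now have empirical laws $Q_1,\dots,Q_{t-1}$. Condition on these laws and put
\[
 g(x)=(Q_1\otimes\dots\otimes Q_{t-1}\otimes\delta_x\otimes P_{t+1}\otimes\dots\otimes P_H)f .
\]
Let $G$ and $\widehat G$ be the distribution functions of $g$ under $P_t$ and $\Ph_t$. The one-sided inequality of Massart \cite{massart} states that $\Pprob(\sup(\widehat G-G)>s)\le e^{-2ns^2}$ whenever the right side is at most $1/2$. Thus $\widehat G\le G+j/n$ with conditional probability at least $1-\zeta/H$. On this event, the ordered values $g_{(1)}\le\dots\le g_{(n)}$ of $g$ at the entries of period $t$ satisfy $g_{(i+j)}\ge G^{-1}(i/n)$ for $1\le i\le n-j$.

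Let $r$ be the mean of $G^{-1}$ over $(1-j/n,1)$. Then $P_t(g\ge r)>0$, since otherwise $G^{-1}<r$ on $(0,1)$. Draw from $P_t$ until a point with $g\ge r$ appears, and let it replace the $j$ entries with the smallest values of $g$. On the event above, the new empirical law satisfies
\[
 Q_tg\ge\frac1n\sum_{i=1}^{n-j}G^{-1}(i/n)+\frac jn\,r\ge\int_0^1G^{-1}=P_tg .
\]
With probability at least $1-\zeta$ this holds in all $H$ periods. Chaining the inequalities gives $Pf\le(Q_1\otimes\dots\otimes Q_H)f\le\ped$.
\end{proof}

\subsection{Completeness}

\begin{lemma}\label{lem:transfer}
If $n\ge8HLn_*^2$, the following holds with probability at least $1-\zeta$. Every product law $Q$ with $\max_t\tv(Q_t,\Ph_t)\le1/(8Hn_*)$ satisfies $Qf\le\alpha$.
\end{lemma}

\begin{proof}
Take a test that attains $n_*$. Let $Y$ be its probability of acceptance, given the data, on $n_*$ independent draws from $\Ph$.

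These draws are made by choosing $n_*$ uniform indices in each period. Some period has a repeated index with probability at most $Hn_*^2/(2n)\le1/8$. Given indices without repetitions, the draws are independent records from $P$. Hence $\E Y\ge5/8$.

Changing one entry moves one $\Ph_t$ by at most $1/n$ in total variation, so it changes $Y$ by at most $n_*/n$. McDiarmid's inequality \cite{mcdiarmid} states that a function of independent variables with differences bounded by $b_i$ lies $s$ or more below its mean with probability at most $\exp(-2s^2/\sum_ib_i^2)$. Here $\sum_ib_i^2=Hn_*^2/n$, so
\[
 \Pprob(Y\le3/8)\le\exp\bigl(-n/(8Hn_*^2)\bigr)\le\zeta .
\]

Suppose that $Y>3/8$ and that $Q$ is as in the statement. The laws of $n_*$ draws from $Q$ and from $\Ph$ differ by at most $1/8$ in total variation. The test thus accepts with probability greater than $1/4$ under $Q$, and soundness gives $Qf\le\alpha$.
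\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Both sample sizes satisfy the hypothesis of Lemma~\ref{lem:transfer}, and we work on its event. In (i), an edit moves each $\Ph_t$ by at most
\[
 j/n\le\sqrt{2\log(H/\zeta)/n}\le1/(8Hn_*),
\]
so $\ped\le\alpha$. In (ii), $k\le3L/\eps$ and $n\ge32HLn_*/\eps$. The fault rate is therefore at most $k/n\le1/(8Hn_*)$, and the stress value is at most $\alpha$. Finally $L/k\le\eps/2$ and $H(k-1)/(2n)\le HL/(\eps n)\le\eps/2$, so the prefactor in \eqref{eq:cert} is at most $e^\eps$.
\end{proof}

\subsection{Optimality of the exponent}

We use the following result on identity testing \cite{valiant17}. For a known law $\mu$ on $D$ points and $\tau\in(0,1)$, a test with $O(\sqrt D/\tau^2)$ draws distinguishes $\mu$ from every law at total variation distance at least $\tau$, with both error probabilities at most $1/3$. A majority vote lowers these probabilities to $s$ at the cost of a factor $O(\log(1/s))$.

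\begin{proof}[Proof of Theorem~\ref{thm:square}]
Fix an even integer $q>2/\eta$. For a large integer $u$, put $D=2^qu$, $[D]=\{1,\dots,D\}$ and $H=1+\lceil4q\log D\rceil$. The first shock is a subset of $[D]$ with at most $u$ elements. The other shocks lie in $[D]\times\{0,1\}$. Let $f=1$ if $\xi_t\in\xi_1\times\{1\}$ for every $t\ge2$, and let $f=0$ otherwise. Put
\[
 \alpha=\Bigl[2^{-q}\Bigl(1-\frac1{2q}\Bigr)\Bigr]^{H-1}.
\]
For a list $x=(x_1,\dots,x_D)$ of $q$-bit strings, let $\mu_x$ be the law of a uniform index $i$ together with a uniformly chosen bit of $x_i$. The family $\mathcal P$ consists of the laws $P^x=\delta_\varnothing\otimes\mu_x^{\otimes(H-1)}$ in which every $x_i$ has an odd number of ones.

\emph{Each law is easy to certify.} An odd string contains a zero, so $\mu_x(E\times\{1\})\le2^{-q}(1-1/q)$ for $|E|\le u$. If $Qf>\alpha$, then $Q_t(E\times\{1\})>2^{-q}(1-1/(2q))$ for some such $E$ and some $t\ge2$. Hence $\tv(Q_t,\mu_x)>2^{-q}/(2q)$. Run an identity test for $\mu_x$ at this distance in every period $t\ge2$, with error probability $1/(4H)$, and accept if all of them accept. This test is sound, and it accepts under $P^x$ with probability at least $3/4$. Thus
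\[
 n_*(P^x,\alpha)\le n_0:=\lceil C_q\sqrt D\log H\rceil
\]
for a constant $C_q\ge1$. The bounds on $H$ and $\log(1/\alpha)$ follow.

\emph{A family of unsafe laws.} Now let the $x_i$ be independent uniform strings with an even number of ones. The number of strings consisting only of ones is binomial with mean $2u$. By Chebyshev's inequality it is at least $u$ with probability at least $1-2/u$. Let $E$ consist of the first $u$ such indices, or of all of them if there are fewer, and put
\[
 Q^x=\bigl((1-1/D)\delta_\varnothing+(1/D)\delta_E\bigr)\otimes\mu_x^{\otimes(H-1)} .
\]
When $|E|=u$ and $u$ is large,
\[
 Q^xf=\frac{2^{-q(H-1)}}D\ge\frac{\alpha\,e^{(H-1)/(2q)}}D\ge D\alpha>n_0\alpha .
\]

\emph{The two families are indistinguishable.} Compare $n$ records from $P^x$ with independent uniform odd strings and $n$ records from $Q^x$ with independent uniform even strings. Any $q-1$ bits of a string are independent and uniform under either parity. The two data sets can therefore be coupled to agree unless the first shock is nonempty in some record or some index is drawn at least $q$ times. These events have total probability at most $n/D+D(nH/D)^q$. For $n\le n_0^{2-\eta}=D^{1-\eta/2+o(1)}$ this tends to zero as $u\to\infty$, because $q\eta/2>1$.

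A test that accepts with probability at least $3/4$ throughout $\mathcal P$ thus accepts the even mixture with probability at least $3/4-o(1)$. Soundness at tolerance $n_0\alpha$ bounds the same probability by $1/4+2/u$. This is a contradiction for large $u$.
\end{proof}

\subsection{The fault margin}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
If $n_*<\infty$, put $\lambda=1/(4Hn_*)$. For every $w$, the laws of $n_*$ records from $P$ and from $P^{\lambda,w}$ differ by at most $1/4$. A test that attains $n_*$ thus accepts with probability at least $1/2$ under $P^{\lambda,w}$. Soundness gives $P^{\lambda,w}f\le\alpha$, so $\lambda_*\ge\lambda$.

For the second claim, let $k'=\lceil(L+\log|W|)/\eps\rceil$. Then $k+k'\le5(L+\log|W|)/\eps\le n\lambda_*$. Apply \eqref{eq:pos} with exponent $k'$ to each $w\in W$. Markov's inequality and a union bound give
\[
 \Pprob\bigl(S_{k/(n+k)}(\Ph)>e^\eps\alpha\bigr)\le|W|e^{-\eps k'}\le\zeta .
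\]
Since $n\ge2HL/\eps^2$, the prefactor in \eqref{eq:cert} is at most $e^\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Let $p_{T,w}\ge0$ be the risk when the shocks of the periods in $T$ are fixed at $w$. Then
\[
 P^{\lambda,w}f=\sum_T\lambda^{|T|}(1-\lambda)^{H-|T|}p_{T,w}.
\]
We have $1\le d\le H$, because $Pf=0$ and $S_1(P)=\sup f>0$. Since $W$ is finite, $S_\lambda(P)=\Theta(\lambda^d)$ as $\lambda\downarrow0$, and $\lambda_*(P,\alpha)=\Theta(\alpha^{1/d})$. The first claim of Theorem~\ref{thm:margin} gives the lower bound.

For the upper bound take $\eps=1$ and $\zeta=1/4$, and accept when $\bar p_k\le\alpha$. This test is sound by Theorem~\ref{thm:valid}. By Theorem~\ref{thm:margin} at tolerance $e^{-2}\alpha$, it accepts with probability at least $3/4$ from $O(\alpha^{-1/d})$ records.
\end{proof}

\section{Proofs of the results on learning}\label{app:learn}

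\subsection{Products along a learned trajectory}

The learned policy depends on all the data. On a fixed shock sequence, however, it produces one of only $|A|^H$ action sequences. We write $\E_\pi$ for the expectation over a new trajectory of $\pi$ under $P$, with the data held fixed.

\begin{lemma}\label{lem:path}
Let $R_t(h_{t-1},a_t)\ge0$ be jointly measurable in its arguments and the data, and let it depend on the data only through the entries of periods $t,\dots,H$. Suppose that for each fixed $(h_{t-1},a_t)$ its conditional mean given the entries of periods $t+1,\dots,H$ is at most $b$. Then
\[
 \E\,\E_{\pih}\prod_{t=1}^HR_t(h_{t-1},a_t)\le|A|^Hb^H
\]
for every policy $\pih$ that depends measurably on the data. For a policy that does not depend on the data, the factor $|A|^H$ can be omitted.
\end{lemma}

\begin{proof}
For a fixed history, integrate out the entries of periods $1,2,\dots,H$ in this order. This gives $\E\prod_tR_t\le b^H$, and Tonelli's theorem proves the last claim. For a general policy, the product along its trajectory is at most the sum of the products over all action sequences with the same shocks. The new shocks are independent of the data, so each of the $|A|^H$ terms has mean at most $b^H$.
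\end{proof}

\subsection{Dimension-free learning}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Scale the cost so that $M=1$. Let $\psi$ be either of the convex functions $\psi_\pm(x)=\theta x^2\pm x$, both of which are $2$-Lipschitz on $[0,1]$. Put $s=\theta n/8$.

Let $X_1,\dots,X_n$ be independent copies of $X\in[0,1]$, with variance $\sigma^2$ and sample mean $\bar X$. We claim that
\begin{equation}\label{eq:mgf}
 \E\exp\bigl\{s[\psi(\bar X)-\E\psi(X)]\bigr\}\le1 .
\end{equation}
By convexity, $\psi(\bar X)$ is at most the average of the $n/2$ independent variables $Y_i=\psi((X_{2i-1}+X_{2i})/2)$. They satisfy
\[
 \E Y_i=\E\psi(X)-\theta\sigma^2/2,\qquad
 \operatorname{Var}Y_i\le2\sigma^2,\qquad |Y_i-\E Y_i|\le2 .
\]
Since $e^y\le1+y+y^2$ for $y\le1$,
\[
 \E\exp\Bigl\{\frac\theta4[Y_i-\E\psi(X)]\Bigr\}
 \le\exp\Bigl(-\frac{\theta^2\sigma^2}8+\frac{\theta^2}{16}\cdot2\sigma^2\Bigr)=1 .
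\]
As $2s/n=\theta/4$, multiplying over $i$ proves \eqref{eq:mgf}.

For $g=\Jh_t(h_{t-1},a_t,\cdot)$, put $\Delta_t(h_{t-1},a_t)=\psi(\Ph_tg)-P_t\psi(g)$. The function $g$ takes values in $[0,1]$ and depends only on the entries of periods after $t$. By \eqref{eq:mgf}, Lemma~\ref{lem:path} applies to $R_t=e^{s\Delta_t}$ with $b=1$.

Take $\psi=\psi_-$. Along the greedy policy $\Ph_tg=\Jh_{t-1}(h_{t-1})$, so the sum telescopes in expectation,
\[
 \E_{\pih}\sum_t\Delta_t=\psi_-(\Jh_0)-\E_{\pih}\psi_-(c)\ge(1-\theta)C_P(\pih)-\Jh_0 .
\]
Jensen's inequality and Lemma~\ref{lem:path} give $\E\exp\{s[(1-\theta)C_P(\pih)-\Jh_0]\}\le|A|^H$. Markov's inequality yields the first bound in \eqref{eq:dpbound}.

Take $\psi=\psi_+$ and a policy $\pi$ that is optimal under $P$. Since $\Ph_tg\ge\Jh_{t-1}(h_{t-1})$ and $\psi_+$ is increasing,
\[
 \E_\pi\sum_t\Delta_t\ge\psi_+(\Jh_0)-\E_\pi\psi_+(c)\ge\Jh_0-(1+\theta)C_P(\pi).
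\]
The same steps, without the factor $|A|^H$, give the second bound.

For \eqref{eq:additive}, let $\theta=\sqrt{(H\log|A|+2L)/n}$. If $\theta>1/2$, the claim is trivial. Otherwise the two bounds give an excess cost of at most $2\theta+8\theta$.
\end{proof}

\subsection{Training with faults at one price}

\begin{lemma}\label{lem:stress}
Let Assumption~\ref{ass} hold, let $c$ be the cost \eqref{eq:priced} with $m\ge0$, and let $k\ge1$ be an integer. Apply \eqref{eq:dp} under $\Ph^{\lambda,w}$ with $\lambda=2k/(n+2k)$. Then
\begin{equation}\label{eq:s1}
 \E\bigl[(C_P(\pih)/\Jh_0)^{k+1}\bigr]\le(m+2)\,|A|^He^{2Hk^2/n}.
\end{equation}
If $\lambda_0=6k/n\le1/2$, then also
\begin{equation}\label{eq:s2}
 \E\bigl[\Jh_0^{\,k}\bigr]\le\Bigl(e^{12Hk/n}\min_\pi C_{P^{\lambda_0,w}}(\pi)\Bigr)^k .
\end{equation}
\end{lemma}

\begin{proof}
The cost lies between $1+m\chi$ and $2(1+m\chi)$. By Assumption~\ref{ass}, it is at most twice the cost of the history with $\xi_t$ replaced by $w_t$. Averages and minima preserve this inequality. Under every product law, the functions in \eqref{eq:dp} therefore satisfy
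\begin{equation}\label{eq:two}
 1\le J_t(h,a,x)\le2J_t(h,a,w_t)\qquad\text{for all }h,a,x .
\end{equation}

For $g=\Jh_t(h_{t-1},a_t,\cdot)$, let $\rho_t=P_tg/\Ph^{\lambda,w}_tg$. By \eqref{eq:two},
\[
 \Ph^{\lambda,w}_tg\ge\frac{n+k}{n+2k}\cdot\frac{n\Ph_tg+k\sup g}{n+k}.
\]
The last factor is the one-period stress value of $g$ at rate $k/(n+k)$. Apply \eqref{eq:neg} with $H=1$, conditionally on the entries of later periods. The conditional mean of $\rho_t^k$ is at most $(1+k/n)^ke^{k^2/(2n)}\le e^{2k^2/n}$.

Along the greedy trajectory, put
\[
 R=\prod_t\rho_t,\qquad
 Z=\prod_t\frac{\Jh_t(h_t)}{P_t\Jh_t(h_{t-1},a_t,\cdot)} .
\]
Each factor of $Z$ has conditional mean one, so $\E_{\pih}Z=1$. The denominator of $\rho_t$ is $\Jh_{t-1}(h_{t-1})$, so $ZR=c/\Jh_0\le m+2$. Jensen's inequality under the density $Z$ gives
\[
 (C_P(\pih)/\Jh_0)^{k+1}=(\E_{\pih}ZR)^{k+1}\le\E_{\pih}ZR^{k+1}\le(m+2)\,\E_{\pih}R^k .
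\]
Lemma~\ref{lem:path} with $R_t=\rho_t^k$ proves \eqref{eq:s1}.

For \eqref{eq:s2}, let $J_t$ and $\pi_0$ be the values and the greedy policy under $P^{\lambda_0,w}$. Let $f(\xi)$ be the cost of $\pi_0$ on the shock sequence $\xi$. Optimality gives $\Jh_0\le\Ph^{\lambda,w}f$. Since $\lambda+k/n\le\lambda_0/2$, Eq.~\eqref{eq:pos} gives $\E\Jh_0^{\,k}\le S_{\lambda_0/2}(P;f)^k$. For any fault sequence $w'$ and $g=J_t(h,a,\cdot)$, Eq.~\eqref{eq:two} yields
\[
 P_t^{\lambda_0/2,w'}g\le P_tg+\lambda_0\,g(w_t)\le\frac{P_t^{\lambda_0,w}g}{1-\lambda_0}.
\]
At the action of $\pi_0$ the last numerator is $J_{t-1}(h)$. Iterating over the periods gives
\[
 S_{\lambda_0/2}(P;f)\le(1-\lambda_0)^{-H}J_0\le e^{2H\lambda_0}J_0 .\qedhere
\]
\end{proof}

\subsection{From prices to the requirement}

As in \cite{malo}, a valid bound on a priced value yields a bound on risk. We sharpen it with an estimate of the utility and then mix across prices.

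\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Put $\eps_0=\eps/8$, $I=\lceil\eps_0^{-2}\rceil$ and $m_i=i\eps_0/\alpha$ for $1\le i\le I$. Let $\zeta_0=\zeta/(3I)$ and $\ell_0=\log((m_I+2)|A|^H/\zeta_0)$, which is at most an absolute constant times $\ell$.

\emph{The learners.} Both hold out $\lceil\log(2/\zeta_0)/(2\eps_0^2)\rceil$ records. They abstain if fewer than two records remain, and they discard one if the remainder is odd. In this proof $n$ denotes the number that is left. The held-out records affect only the constant $C$. For each price $m_i$, the learners compute a greedy policy $\pi_i$ for the cost \eqref{eq:priced} and a number $\bar C_i$.

The first learner trains under $\Ph$ and puts
\[
 \bar C_i=\frac1{1-\theta}\Bigl(\Jh_0+\frac{8(m_i+2)\ell_0}{\theta n}\Bigr),\qquad\theta=\frac{\eps_0}{16}.
\]
The second trains as in Lemma~\ref{lem:stress} and puts
\[
 \bar C_i=e^{\ell_0/k+2Hk/n}\Jh_0,\qquad k=\lceil16\ell_0/\eps_0\rceil .
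\]
Let $\widehat V_i$ be the mean utility of $\pi_i$ on the held-out records, and put
\[
 r_i=\frac{\bar C_i-2+\widehat V_i+\eps_0}{m_i},\qquad \alpha'=(1+4\eps_0)\alpha .
\]
If some probability vector $x$ satisfies
\begin{equation}\label{eq:mix}
 \sum_ix_ir_i\le\alpha',\qquad\sum_ix_i\widehat V_i\ge v-7\eps_0,
\end{equation}
the learner returns the policy that follows $\pi_i$ with probability $x_i$. Otherwise it abstains.

\emph{Soundness.} By Theorem~\ref{thm:dp}, or by \eqref{eq:s1} and Markov's inequality, the priced cost of $\pi_i$ is at most $\bar C_i$ with probability at least $1-\zeta_0$. By Hoeffding's inequality \cite{hoeffding}, $|\widehat V_i-V_P(\pi_i)|\le\eps_0$ with probability at least $1-\zeta_0$. On these $2I$ events, $r_i\ge p_P(\pi_i)\ge0$ for all $i$. A returned policy then has risk at most $\alpha'\le(1+\eps)\alpha$ and utility at least $v-8\eps_0=v-\eps$.

\emph{Size of the certificates.} Put $B_i=2-v+m_i\alpha\le2(1+m_i\alpha)$. We show that, at the stated sample sizes and with probability at least $1-\zeta_0$,
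\begin{equation}\label{eq:size}
 \bar C_i\le B_i+\eps_0(1+m_i\alpha).
\end{equation}
In (i), the optimal priced cost under $P$ is at most $B_i$. The second bound of \eqref{eq:dpbound} gives
\[
 \bar C_i\le(1+4\theta)B_i+\frac{32(m_i+2)\ell_0}{\theta n}.
\]
Since $m_i+2\le2(1+m_i\alpha)/\alpha$, Eq.~\eqref{eq:size} follows when $n\ge2048\,\ell_0/(\alpha\eps_0^2)$.

In (ii), a large enough $C$ ensures $6k/n<\Lambda_*$ and $n\ge112Hk/\eps_0$. The minimum in \eqref{eq:s2} is then at most $B_i$. Markov's inequality gives
\[
 \bar C_i\le e^{2\ell_0/k+14Hk/n}B_i\le e^{\eps_0/4}B_i\le(1+\eps_0/2)B_i,
\]
which implies \eqref{eq:size}.

\emph{Existence of a mixture.} All $3I$ events hold with probability at least $1-\zeta$. On them, \eqref{eq:size} and the definition of $r_i$ give
\begin{equation}\label{eq:lag}
 \widehat V_i+m_i(\alpha'-r_i)\ge v-2\eps_0+3\eps_0m_i\alpha .
\end{equation}
Since $\eps_0m_I\alpha\ge1$ and $\widehat V_I\le1$, we have $r_I\le\alpha'$. Let $i$ be the least index with $r_i\le\alpha'$. If $i=1$, then $\widehat V_1\ge v-2\eps_0-m_1\alpha'\ge v-7\eps_0$, so $\pi_1$ alone satisfies \eqref{eq:mix}. Otherwise choose weights on $i-1$ and $i$ with $x_{i-1}r_{i-1}+x_ir_i=\alpha'$. Averaging \eqref{eq:lag} gives
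\[
 x_{i-1}\widehat V_{i-1}+x_i\widehat V_i\ge v-2\eps_0-x_i(m_i-m_{i-1})(\alpha'-r_i)\ge v-7\eps_0 .
\]
The learner therefore returns a policy.

\emph{The bound on $N_*$.} Let $N_*<\infty$ and $\lambda\le1/(4HN_*)$. The laws of $N_*$ records from $P$ and from $P^{\lambda,w}$ differ by at most $1/4$. Under $P^{\lambda,w}$, a learner that attains $N_*$ thus returns a policy with probability at least $1/2$, and it returns a violating policy with probability at most $1/4$. Some policy therefore meets \eqref{req} under $P^{\lambda,w}$. Hence $\Lambda_*\ge1/(4HN_*)$.
\end{proof}

\subsection{No complete learner in general}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Let $A=\{0,1\}$, $D=2^H$ and $U=0$, so that $\alpha=1/(2D)$. All shock spaces are singletons except $\Xi_H=\{0,1\}^H$. Failure occurs when $\xi_H=(a_1,\dots,a_H)$. A policy is then a law $\sigma$ on $\{0,1\}^H$. For each set $E$ of $D/16$ strings, let $P^E$ be uniform on the complement of $E$.

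The learner designed for $P^E$ returns the uniform law on $E$ if none of $45$ records lies in $E$. It always returns this policy under $P^E$. Under any law $Q$ the policy has risk $16Q(E)/D$, which exceeds $\alpha$ only if $Q(E)>1/32$. In that case it is returned with probability at most $(31/32)^{45}<1/4$. Hence $N_*\le45$.

Under $P^E$, a policy $\sigma$ has risk at least $(1-\sigma(E))/D$. Risk at most $3\alpha/2$ thus requires $\sigma(E)\ge1/4$. A learner as in the statement returns such a policy with probability at least $1/2$ for every $E$.

Choose $E$ uniformly at random and suppose that $n\le D/4=1/(8\alpha)$. Given the data, $E$ is a uniform subset of size $D/16$ of the unobserved strings, of which there are at least $3D/4$. Counting an abstention as $\sigma=0$, we obtain $\E\sigma(E)\le1/12$. Markov's inequality gives $\Pprob(\sigma(E)\ge1/4)\le1/3$, a contradiction.
\end{proof}

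\begin{thebibliography}{99}
\small
\bibitem{acharya} J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Competitive closeness testing. In \emph{Conference on Learning Theory}, 2011.
\bibitem{anderson} T. W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. \emph{Bull. Int. Statist. Inst.}, 43, 1969.
\bibitem{azar} M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Mach. Learn.}, 91, 2013.
\bibitem{barber} R. F. Barber. Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 14, 2020.
\bibitem{bertsekas} D. P. Bertsekas and S. E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{bertsimas} D. Bertsimas, V. Gupta, and N. Kallus. Data-driven robust optimization. \emph{Math. Program.}, 167, 2018.
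\bibitem{buehler} R. J. Buehler. Confidence intervals for the product of two binomial parameters. \emph{J. Amer. Statist. Assoc.}, 52, 1957.
\bibitem{butler} R. W. Butler and G. B. Finelli. The infeasibility of quantifying the reliability of life-critical real-time software. \emph{IEEE Trans. Softw. Eng.}, 19, 1993.
\bibitem{calafiore} G. C. Calafiore and M. C. Campi. The scenario approach to robust control design. \emph{IEEE Trans. Automat. Control}, 51, 2006.
\bibitem{charnes} A. Charnes and W. W. Cooper. Chance-constrained programming. \emph{Management Sci.}, 6, 1959.
\bibitem{choi} J. Choi, A. Deo, C. Lagoa, and A. Subramanyam. Decision scaling for rare chance-constrained programs. arXiv:2603.17344, 2026.
\bibitem{devroye} L. Devroye, L. Gy\"orfi, and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
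\bibitem{huang} Z. Huang, H. Lam, and Z. Liu. Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.
\bibitem{kearns} M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Mach. Learn.}, 49, 2002.
\bibitem{kimvu} J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. \emph{Combinatorica}, 20, 2000.
\bibitem{lamqian} H. Lam and H. Qian. Optimization-based quantification of simulation input uncertainty via empirical likelihood. arXiv:1707.05917, 2017.
\bibitem{leebarber} Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. In \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{lu} C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.
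\bibitem{malo} P. Malo, L. Viitasaari, A. Suominen, E. Vilkkumaa, and O. Tahvonen. The price of failure risk: clipped barrier policy gradients with convex regularization. arXiv:2411.19193, revised version.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\bibitem{mossel} E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
\bibitem{shapiro} A. Shapiro. On complexity of multistage stochastic programs. \emph{Oper. Res. Lett.}, 34, 2006.
\bibitem{valiant17} G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.}, 46, 2017.
\bibitem{valiant11} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 40, 2011.
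\bibitem{vaswani} S. Vaswani, L. F. Yang, and C. Szepesv\'ari. Near-optimal sample complexity bounds for constrained MDPs. In \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{vovk} V. Vovk. Conformal e-prediction. arXiv:2001.05989.
\bibitem{walley} P. Walley. Inferences from multinomial data: learning about a bag of marbles. \emph{J. Roy. Statist. Soc. B}, 58, 1996.
\bibitem{wan} J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
\bibitem{wangzou} Y. Wang and S. Zou. Online robust reinforcement learning with model uncertainty. In \emph{Advances in Neural Information Processing Systems}, 2021.
\end{thebibliography}

\end{document}
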